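# COMPLEXITY OF SOLVING LINEAR INEQUALITIES OVER VALUED FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of inequalities between the valuations of affine functions over a non-trivially valued field. Tropical linear systems arise when the functions are the unknowns themselves. If the residue field is infinite, we decide solvability with a number of operations polynomial in the dimensions of the system alone, for any value group. The algorithm calls a recent polynomial-time routine for fixed points of contractions. If the residue field is finite, the problem is NP-hard. For an infinite residue field and a divisible value group, we prove a Farkas-type criterion of solvability. We also decide in polynomial time whether linear divisibility conditions with integer coefficients have a solution in algebraic integers.

**Keywords.** Tropical linear systems, valued fields, strongly polynomial algorithms, tropical linear spaces, algebraic integers.

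**Subject classification.** 68Q25, 15A80, 12J20, 11U05.

## Introduction

Let $K$ be a field with a valuation $v$ onto $\Gamma\cup\{\infty\}$, where $\Gamma\neq0$ is an ordered abelian group, and let $O$ be its valuation ring. Examples are the Puiseux series $\mathbb C((t^{1/\infty}))$ and the field $\overline{\mathbb Q}_p$. Let $\ell_1=1,\ell_2,\dots,\ell_N$ be affine functions on $K^n$. We look for $x\in K^n$ such that

$$(0.1)\qquad v(\ell_{h(i)}(x))\ \triangleright_i\ \min_{1\le j\le N}\{c_{i,j}+v(\ell_j(x))\},\qquad 1\le i\le m .$$

Here $c_{i,j}\in\Gamma\cup\{\infty\}$, each $\triangleright_i$ is $\ge$ or $>$, and $\infty>\infty$ is false. The rows of (0.1) include all the conditions

$$f=0,\qquad f\neq0,\qquad v(f)\ge v(g),\qquad v(f)>v(g)$$

with affine $f,g$. An *equation* is a non-strict row with all $c_{i,j}=\infty$. Thus (0.1) plays for valued fields the part that linear programming plays for ordered fields.

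A *tropical linear system* requires each minimum $\min_j\{a_{i,j}+y_j\}$ to be attained twice. With $y_j=v(x_j)$, it is the special case
$$v(x_k)\ge\min_{j\ne k}\{a_{i,j}-a_{i,k}+v(x_j)\}\qquad(a_{i,k}<\infty)$$
of (0.1). Grigoriev (2013) and Akian *et al.* (2012) solved such systems in pseudo-polynomial time. The problem is equivalent to mean payoff games (Grigoriev & Podolskii 2015), for which strongly polynomial algorithms were found recently (see Comin 2026).

In (0.1) the functions are linearly dependent, so cancellations matter. This creates two obstacles. The vectors $(v(\ell_j(x)))_j$ are constrained to a tropical linear space, which may need exponentially many tropical linear equations (Bogart *et al.* 2007). Moreover, the coefficients of these equations are valuations of exponentially many minors, so one cannot list them in advance and replace them by short integers.

We assume that one of the following conditions holds:

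- **(A)** the residue field has at least $N$ elements (for instance, it is infinite);
- **(B)** $\Gamma$ has no least positive element, and every row is strict or an equation.

If $\Gamma$ has a least positive element, it is supplied with the input.

In Section 1, we overcome the first obstacle. For coefficients in $\mathbb Q$ or $\mathbb Q[t]$ and small integers $c_{i,j}$, we obtain an elementary polynomial-time algorithm.

In Section 2, we prove the main result: over any valued field, under (A) or (B), solvability of (0.1) is decided with a number of operations polynomial in $n,N,m$. The valuations are rounded as they are met, and the computation restarts whenever a new one is independent of those stored. Algebraic relations among the minors bound the number of restarts.

In Section 3, we treat optimization and intersections of tropical linear spaces. We also show that (A) and (B) cannot be dropped, unless P = NP.

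In Section 4, for an infinite residue field and a divisible $\Gamma$, we characterize solvability of homogeneous non-strict systems. This extends the tropical rank criterion (Izhakian & Rowen 2009; Grigoriev 2013) to matrices whose entries are known to arbitrary precision.

In Section 5, we combine all the $p$-adic valuations and test linear divisibility conditions over the algebraic integers in polynomial time. Over $\mathbb Z$ this problem is decidable (Lipshitz 1978), but it is NP-hard, since $x\mid1$ means $x=\pm1$.

Linear problems over valued fields were treated by quantifier elimination in Weispfenning (1988) and Sturm (2000). Over $\mathbb Q_p$ the existential linear theory is NP-complete (Guépin *et al.* 2019). Polynomial algorithms are known for several kinds of comparisons of valuations with *constants* (Grigoriev 2015; Bodirsky & Fehm 2025). To our knowledge, none was known for comparisons of two arbitrary affine functions.

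Section 2 and its algorithmic corollaries rely on the fixed point routine behind the recent game algorithms (Theorem 2.2). Theorems 1.1, 4.1 and 5.1 do not.

## 1. Solving systems with small valuations

**Theorem 1.1.** *Suppose that the coefficients of the $\ell_j$ are rational and $v$ extends a $p$-adic valuation, or that they are densely written elements of $\mathbb Q[t]$ and $v$ extends the order at $t=0$. Let $\Gamma$ be $\mathbb Z$ or a dense subgroup of $\mathbb R$, and let the finite $c_{i,j}$ be integers with $|c_{i,j}|\le C$. Under (A) or (B), solvability of (0.1) can be decided in time polynomial in the size of the input and in $C$.*

The constructions and lemmas of this section apply to any $K$ and $\Gamma$.

If $\Gamma$ has a least positive element, denote it by $\varepsilon$ and put $\Gamma':=\Gamma$. Otherwise put $\Gamma':=\Gamma\oplus\mathbb Z\varepsilon$, where $\varepsilon$ is a positive infinitesimal. Let $c'_{i,j}:=c_{i,j}+\varepsilon$ in the strict rows and $c'_{i,j}:=c_{i,j}$ in the others. The homogenized functions $\ell_j$ map $K^{n+1}$ onto a subspace $L_0\subset K^N$. For $u\in L_0$ consider the conditions

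$$(1.1)\qquad y_{h(i)}\ge\min_j\{c'_{i,j}+y_j\},\qquad 1\le i\le m,$$

on the vector $y=v(u)$. System (0.1) is solvable iff (1.1) has a solution $u\in L_0$ such that $u_1\ne0$ and the right side of every strict row is finite.

We maintain a set $Z$, initially empty, of coordinates that vanish on all solutions of (1.1). Put $L:=\{u\in L_0: u_j=0 \text{ for } j\in Z\}$. We apply two rules as long as possible:

- add $j$ to $Z$ if $u_j$ vanishes on $L$;
- add $h(i)$ to $Z$ if row $i$ has no finite coefficient outside $Z$.

Deleting the coordinates in $Z$ and the rows with $h(i)\in Z$ then gives an equivalent *reduced* system. In it no coordinate vanishes on $L$, and every row has a finite coefficient. We keep the notations $L,N,m$ for the reduced system.

A *basis* is a set $B$ of coordinates for which the projection $L\to K^B$ is bijective. Its *tableau* $(\alpha_{j,b})$ is defined by $u_j=\sum_{b\in B}\alpha_{j,b}u_b$ for $u\in L$. Put
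$$T_B(y)_j:=\min_{b\in B}\{v(\alpha_{j,b})+y_b\}.$$
Call $y\in(\Gamma'\cup\{\infty\})^N$ *feasible* if it satisfies (1.1) and $y\ge T_B(y)$ for all bases $B$. By the ultrametric inequality, $v(u)$ is feasible for every solution $u$.

The *basic problem* for a reduced system is to produce one of the following:

- **(a)** an index $j$ such that $y_j=\infty$ for every feasible $y$;
- **(b)** a basis $B$ and a finite vector $y^*\ge0$ satisfying (1.1), such that $y^*=T_B(y^*)$ and $y^*\le y$ for every feasible $y\ge0$.

This problem makes sense for coefficients $c'_{i,j}$ in any ordered abelian group $\Gamma'\supset\Gamma$.

**Lemma 1.2.** *Under (A) or (B), in case (b) the reduced system has a solution $u\in L$ with no zero coordinate. Consequently, deciding (0.1) reduces to at most $N$ basic problems.*

Proof. If $\Gamma$ has no least positive element, then for every $\gamma>0$ and $k\ge1$ there is $\delta>0$ with $k\delta<\gamma$. So we can replace $\varepsilon$ by a small positive element of $\Gamma$, preserving the finitely many comparisons in (1.1) and in $y^*=T_B(y^*)$. Now $y^*\in\Gamma^N$, and it satisfies the strict rows strictly with the original coefficients $c_{i,j}$.

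Assume (A). Put $u_b:=\tau_b\xi_b$, where $v(\tau_b)=y^*_b$ and $\xi_b\in O$. Then $v(u_j)\ge y_j^*$, with equality unless the residue of $\xi$ lies in a certain hyperplane. A vector space over a field with at least $N$ elements is not a union of $N$ hyperplanes. Hence $v(u)=y^*$ for some $\xi$.

Assume (B). All rows of the reduced system are strict. Add small distinct elements of $\Gamma$ to the $y_b^*$, $b\in B$, so that each minimum in $T_B$ is attained once. Choose $u_b$ with these valuations. Then $v(u)$ is as close to $y^*$ as we wish, and the strict inequalities persist.

For the last claim, in case (a) we add $j$ to $Z$ and reduce again. When (b) occurs, or no coordinate is left, (1.1) has a solution whose zero coordinates are exactly $Z$. Thus (0.1) is solvable iff $1\notin Z$ and every strict row of (0.1) has a finite coefficient outside $Z$. □

A *rounding* is a map $\varphi$ from a subset of $\Gamma'$ to an ordered abelian group such that
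$$\pm\gamma_1\pm\dots\pm\gamma_k\quad\text{and}\quad\pm\varphi(\gamma_1)\pm\dots\pm\varphi(\gamma_k)$$
have the same sign (positive, negative or zero) whenever $k\le2N+1$. We put $\varphi(\infty):=\infty$ and $\tilde v:=\varphi\circ v$. We write $\tilde T_B$ for $T_B$ with $v$ replaced by $\tilde v$. For the time being, assume that the domain of $\varphi$ contains the finite $c'_{i,j}$ and the valuations of all non-zero matrix entries that we meet.

The next lemma is a form of the greedy algorithm of Dress & Wenzel (1990), and of the projection onto a tropical linear space (Joswig *et al.* 2007). We need it for a rounding that is only partially defined.

**Lemma 1.3.** *Let $y$ be a finite vector over the target group of $\varphi$. With $O(N^3)$ operations and evaluations of $\varphi$ one finds a basis $B=B(y)$ and its tableau such that $\tilde T_B(y)\ge y$. Moreover, $\tilde T_B(y)\ge\tilde T_{B'}(y)$ for every basis $B'$ for which $\tilde T_{B'}$ is defined.*

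Proof. Start with an $(N\times r)$-matrix $A$ whose columns form a linear basis of $L$. Denote the current entries by $a_{j,s}$. For $s=1,\dots,r$, choose a row $b_s$ minimizing $\tilde v(a_{j,s})-y_j$. Divide column $s$ by $a_{b_s,s}$, and subtract multiples of it from the other columns to clear row $b_s$.

We claim that after step $s$,
$$\tilde v(a_{j,k})\ge y_j-y_{b_k}\qquad\text{for all } j \text{ and all } k\le s.$$
For $k=s$ this follows from the choice of $b_s$. For $k<s$ the new entry is $a_{j,k}-a_{b_s,k}a_{j,s}$, with column $s$ already divided. Its rounded valuation is at least
$$\min\{\tilde v(a_{j,k}),\ \tilde v(a_{b_s,k})+\tilde v(a_{j,s})\}\ge y_j-y_{b_k},$$
because $\varphi$ preserves relations with three terms. The final matrix is the tableau of $B=\{b_1,\dots,b_r\}$, and $\tilde T_B(y)\ge y$.

The columns of this tableau lie in $L$. Hence $\alpha_{j,b}=\sum_{b'\in B'}\alpha'_{j,b'}\alpha_{b',b}$, where $\alpha'$ is the tableau of $B'$. It follows that $\tilde v(\alpha_{j,b})\ge\min_{b'}\{\tilde v(\alpha'_{j,b'})+\tilde v(\alpha_{b',b})\}$. Therefore $\tilde T_B(y)\ge\tilde T_{B'}(\tilde T_B(y))\ge\tilde T_{B'}(y)$. □

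Up to sign, every matrix entry met in this proof is a ratio of two minors of $A$, the empty minor being $1$.

Suppose now that the values of $\varphi$ are rationals with denominators at most $\Delta$ and absolute values at most an integer $M\ge1$. Put
$$H:=NM,\qquad \eta:=1/(3N\Delta^{2N}).$$
For a set $\mathcal B$ of bases, consider the inequalities (1.1) together with $y_j\ge T_B(y)_j$ for $B\in\mathcal B$. Each has the form $y_j\ge\min_k\{a_k+y_k\}$. Let $G_{\mathcal B}(y)_j$ be the maximum of $0$ and of the numbers $\min_k\{\varphi(a_k)+y_k\}$ over the inequalities with left side $y_j$, replaced by $H$ if it exceeds $H$.

The map $G_{\mathcal B}:[0,H]^N\to[0,H]^N$ is monotone and non-expanding in the maximum norm. By Lemma 1.3,

$$(1.2)\qquad G_{\mathcal B}(y)=G_{\{B(y)\}}(y)\quad\text{whenever } B(y)\in\mathcal B .$$

**Lemma 1.4.** *Let $z\in[0,H]^N$ be rational and $B(z)\in\mathcal B$. Suppose that $G_{\mathcal B}(z)\le z+\eta$, and that $z\le\tilde y+\eta$ for every $\tilde y\in[0,H]^N$ with $G_{\mathcal B}(\tilde y)\le\tilde y$. Then, given $z$, the basic problem can be solved with polynomially many operations.*

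Proof. We view an inequality $y_j\ge a+y_k$ as an arc from $k$ to $j$ of weight $a$. The *rounded weight* of a path is obtained by applying $\varphi$ to each term, keeping its sign.

Let $y$ be feasible and $S:=\{j:y_j<\infty\}$. In each inequality defining $G_{\mathcal B}$ with left side in $S$, keep one term attaining the minimum at $y$. This gives a graph on $S$ without cycles of positive weight. A simple cycle has at most $N$ arcs, so no cycle has positive rounded weight either.

For $j\in S$ let $\tilde y_j$ be the largest rounded weight of a simple path ending at $j$, the empty path included. For $j\notin S$ put $\tilde y_j:=H$. Then $G_{\mathcal B}(\tilde y)\le\tilde y$. Therefore

$$(1.3)\qquad z_j\le\tilde y_j+\eta\le(N-1)M+\eta<H-\tfrac12\qquad(j\in S).$$

So if some $z_j\ge H-\frac12$, the index $j$ is an output of type (a).

Otherwise $G_{\mathcal B}(z)<H$ in every coordinate. Put $B:=B(z)$. Let $b(j)$ minimize $\tilde v(\alpha_{j,b})+z_b$, and let $j(i)$ minimize $\varphi(c'_{i,j})+z_j$. Consider the system

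$$(1.4)\qquad y_j\ge v(\alpha_{j,b(j)})+y_{b(j)},\qquad y_b\ge-v(\alpha_{j,b})+y_j\ \ (\alpha_{j,b}\neq0),\qquad y_{h(i)}\ge c'_{i,j(i)}+y_{j(i)} .$$

The vector $z$ satisfies its rounded version up to $\eta$. For the middle group this is Lemma 1.3, and for the others it follows from $G_{\mathcal B}(z)\le z+\eta$.

A simple cycle of (1.4) thus has rounded weight at most $N\eta<\Delta^{-2N}$. The denominator of this weight is at most $\Delta^N$, so it is non-positive, and so is the true weight. The Bellman–Ford algorithm in $\Gamma'$ computes the largest weight $y_j^*$ of a path ending at $j$. The vector $y^*\ge0$ satisfies (1.4), hence also (1.1) and $y^*=T_B(y^*)$.

Finally, let $y\ge0$ be feasible and $y_j<\infty$. Take a simple path $P$ of (1.4) that defines $y_j^*$, and a simple path $P'$ that defines $\tilde y_j$. Since $z\ge0$, the rounded weight of $P$ is at most $z_j+(N-1)\eta$. By (1.3), it exceeds that of $P'$ by at most $N\eta$. The difference has denominator at most $\Delta^{2N}$, so it is non-positive. The same then holds for the true weights. The weight of $P'$ is at most $y_j$, whence $y^*_j\le y_j$. □

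Proof (of Theorem 1.1). Each space $L$ is computed from the input and $Z$, so its matrix $A$ has polynomial size. The valuations of the non-zero minors of $A$ are integers of polynomial absolute value.

If $\Gamma=\mathbb Z$, let $\varphi$ be the identity. Otherwise put $\varphi(\gamma+k\varepsilon):=(2N+2)\gamma+k$ for $\gamma\in\mathbb Z$ and $k\in\{0,1\}$. Then $\Delta=1$, and $M$ is polynomial in the size of the input and in $C$.

As in the algorithms for tropical linear systems, we raise a vector monotonically. Start from $y=0$ and iterate $y\mapsto G_{\{B(y)\}}(y)$. By (1.2), any initial part of this sequence is an orbit of a single monotone map $G_{\mathcal B}$, where $\mathcal B$ is the set of bases met. The orbit is non-decreasing and integral, so it reaches a fixed point $z$ within $NH$ steps. It stays below every $\tilde y\ge0$ with $G_{\mathcal B}(\tilde y)\le\tilde y$. It remains to apply Lemmas 1.4 and 1.2. □

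## 2. Solving systems with arbitrary valuations

By an *operation* we mean an arithmetic operation or a zero test in $K$, an evaluation of $v$, an addition, subtraction or comparison in $\Gamma$, or a bit operation.

**Theorem 2.1.** *There is a deterministic algorithm which, over any non-trivially valued field and under (A) or (B), decides solvability of (0.1) with a number of operations polynomial in $n,N,m$. For the inputs of Theorem 1.1, with the $c_{i,j}$ written in binary, it runs in polynomial time.*

We use the following result. The underlying search is due to OpenAI, and its application to general contractions is due to Fearnley. We quote it from Comin (2026, Sections 1, 3.4 and 4), where these two works are references [12] and [5].

**Theorem 2.2.** *Let $F:[0,1]^N\to[0,1]^N$ contract the maximum norm with a rational factor $\beta<1$, and let $\delta>0$ be rational. Given an oracle for the signs of the coordinates of $F(y)-y$ at rational points, a deterministic algorithm finds a rational point of the cube within distance $\delta$ of the fixed point. Its running time is polynomial in $N$ and in the bit sizes of $\beta,\delta$.*

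To apply it, we need a rounding whose values have polynomially many bits. The first ingredient is an effective form of an inequality of Abhyankar (1956), proved by the pigeonhole argument of Siegel's lemma. By a *relation* among $\gamma_1,\dots,\gamma_k$ we mean a non-zero $a\in\mathbb Z^k$ with $\sum a_s\gamma_s=0$. Its *norm* is $\sum|a_s|$.

**Lemma 2.3.** *Let $A$ be an $(N\times r)$-matrix over $K$. Put $d:=Nr$, $D:=d+2$ and $E:=(r^2+3)D^{d+1}$. The valuations of any $D$ ratios of non-zero minors of $A$ satisfy a relation of norm at most $R_0:=DE$.*

Proof. Let the ratios be $p_s/q_s$, $1\le s\le D$. Regard the minors as integer polynomials in $d$ indeterminate entries. For $e\in\{0,\dots,E-1\}^D$ put
$$\mu_e:=\prod_s p_s^{e_s}q_s^{E-1-e_s}.$$
This polynomial has degree less than $DE$ in each variable. The absolute values of its coefficients sum to at most $(r!)^{DE}\le2^{r^2DE}$.

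The sum of the $\mu_e$ over a set of indices $e$ is therefore described by $(DE)^d$ integers of absolute value at most $2^{(r^2+1)DE}$. The number of possible sums is at most
$$2^{(r^2+2)(DE)^{d+1}}<2^{E^D}.$$
Hence two different sets of indices have the same sum. Subtracting, we obtain a non-empty identity $\sum\pm\mu_e=0$ with distinct indices $e$.

Substitute the entries of $A$. All terms are non-zero, so the least valuation among them is attained twice, say at $e\neq e'$. Then $e-e'$ is the required relation. □

The second ingredient is the decomposition of Frank & Tardos (1987). We include the proof because our group need not be Archimedean and has no division.

**Lemma 2.4.** *Given $w\in(\Gamma')^k$ and an integer $R\ge1$, with a number of operations polynomial in $k$ and $\log R$ one finds $p_1,\dots,p_l\in\mathbb Z^k$, $l\le k$, such that for every $a\in\mathbb Z^k$:*

*i) if $a\cdot p_1=\dots=a\cdot p_l=0$, then $a\cdot w=0$;*

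*ii) otherwise, if $\|a\|_1\le R$, then $a\cdot w$ has the sign of the first non-zero $a\cdot p_s$.*

*One also finds $\tilde w\in\mathbb Z^k$ such that $a\cdot\tilde w$ and $a\cdot w$ have the same sign whenever $\|a\|_1\le R$.*

Proof. If $w=0$, take $l=0$. Otherwise put $\mu:=\max_i|w_i|$ and $Q:=2^{k^2}(4R)^k$. By bisection find rationals $\rho_i\in[-1,1]$ with $|w_i-\rho_i\mu|\le\mu/(4RQ)$ in $\Gamma'\otimes\mathbb Q$. This needs only comparisons of integer multiples of $w_i$ and $\mu$. When $w_i\in\{0,\pm\mu\}$, choose $\rho_i$ exactly.

The algorithm of Lenstra *et al.* (1982, Proposition 1.39) finds in polynomial time an integer $1\le q\le Q$ and $p_1\in\mathbb Z^k$ with $\|q\rho-p_1\|_\infty\le1/(4R)$. Put $w':=qw-\mu p_1$. Its coordinates have absolute value at most $\mu/(2R)$, and its support is strictly smaller than that of $w$. We have
$$q\,(a\cdot w)=(a\cdot p_1)\,\mu+a\cdot w',$$
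and $|a\cdot w'|\le\mu/2$ when $\|a\|_1\le R$. Recursion on $w'$ gives i) and ii).

Finally, take $\tilde w:=\sum_sW^{l-s}p_s$ with $W:=1+2R\max_s\|p_s\|_\infty$. □

Proof (of Theorem 2.1). By Lemma 1.2 it suffices to solve a basic problem. Let $A$ be its matrix. Let $\mathcal S\subset\Gamma'$ consist of the finite $c'_{i,j}$ and the valuations of all ratios of non-zero minors of $A$. Every element that Section 1 needs to round belongs to $\mathcal S$.

*The stored list.* We keep a list $w=(w_1,\dots,w_k)$ of elements of $\mathcal S$ that has no relation of norm at most $R_0$. Initially it is empty. Its elements are distinct, so Lemma 2.3 gives
$$k\le k_0:=mN+Nr+1.$$
Note that $\log R_0$ is polynomial in $N$. The computation is divided into *attempts*, and the list is fixed during each attempt.

When an element $\gamma\in\mathcal S$ has to be rounded, apply Lemma 2.4 to $(w,\gamma)$ and $R_0$. Let $U$ be the rational space orthogonal to $p_1,\dots,p_l$. By ii), every relation of norm at most $R_0$ lies in $U$. There are two cases.

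- The last coordinate vanishes on $U$. Then $(w,\gamma)$ has no relation of norm at most $R_0$. We append $\gamma$ to the list and begin a new attempt.
- It does not. Then linear algebra and i) give an exact equality $q\gamma=a\cdot w$ with integers $1\le q\le\Delta$ and $\|a\|_1\le\Delta$.

Here $\Delta$ is a bound of polynomial bit size. It is fixed in advance from $k_0$, $R_0$ and Cramer's rule. There are at most $k_0+1$ attempts.

*The rounding.* At the start of an attempt, compute $\tilde w$ by Lemma 2.4 for $R_1:=(2N+1)\Delta^{2N+1}$. In the second case above define
$$\varphi(\gamma):=a\cdot\tilde w/q .$$
Take a signed sum of at most $2N+1$ elements rounded during the attempt, and multiply it by the product of their numbers $q$. It becomes $a'\cdot w$ with $\|a'\|_1\le R_1$, while its rounded version becomes $a'\cdot\tilde w$. So $\varphi$ is a rounding on the set of all elements rounded during the attempt.

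The denominators of $\varphi$ are at most $\Delta$, and its absolute values are at most $M:=\Delta\|\tilde w\|_\infty+1$. Thus $H$ and $\eta$ are known at the start of the attempt and have polynomial bit size.

*One attempt.* First round the $c'_{i,j}$. Put $\beta:=1-\eta/(3H)$. Run the algorithm of Theorem 2.2 on the cube $[0,H]^N$, suitably rescaled, with accuracy $\eta/3$. Answer a query $y$ by computing $B(y)$ and reporting the signs of $\beta G_{\{B(y)\}}(y)-y$. When the algorithm returns a point $z$, compute $B(z)$ as well.

The oracle is not defined in advance, since $\varphi$ is partial. However, let $\mathcal B$ be the set of bases computed up to any given moment of the attempt. By (1.2), all answers given so far are the correct answers for the map $\beta G_{\mathcal B}$, which is a contraction of the whole cube. The algorithm is deterministic, so its run so far is its run on this contraction. Hence it respects its time bound, and every attempt takes polynomially many operations.

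*The last attempt.* Let $\mathcal B$ contain all the bases computed in the attempt that finishes, including $B(z)$. By the same argument, $z$ is within $\eta/3$ of the fixed point $y^\circ$ of $\beta G_{\mathcal B}$. Since $G_{\mathcal B}(y^\circ)\le y^\circ+(1-\beta)H$, we obtain $G_{\mathcal B}(z)\le z+\eta$.

If $G_{\mathcal B}(\tilde y)\le\tilde y$, the iterates of $\tilde y$ under $\beta G_{\mathcal B}$ decrease to $y^\circ$. So $z\le\tilde y+\eta$. Lemma 1.4 now solves the basic problem.

For the inputs of Theorem 1.1, the matrix entries we store are ratios of minors of matrices of polynomial size. The group elements we compute are integer combinations of their valuations and of the $c'_{i,j}$, with coefficients of polynomial bit size. This proves the last assertion. □

## 3. Optimization and the role of the residue field

**Corollary 3.1.** *With a number of operations polynomial in $n,N,m$ one can:*

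*i) under (A) or (B), find the Zariski closure of the set of solutions of (0.1), and so its dimension;*

*ii) under (A), if no row is strict, minimize $v(\ell_a(x))-v(\ell_b(x))$ over the solutions with $\ell_a(x)\ell_b(x)\neq0$, or detect that there are no such solutions or that the objective is unbounded below.*

Proof. Suppose that (0.1) is solvable, and let $Z$ be the final set from Lemma 1.2.

i) All solutions lie in the affine space $\{\ell_j=0,\ j\in Z\}$. At one of them no other $\ell_j$ vanishes. The valuations are constant in a ball around this solution in the affine space, and such a ball is Zariski dense in it.

ii) We may assume $a,b\notin Z$. Adjoin to $\Gamma$ an infinitely large element $\Omega$. Add to the reduced system a free coordinate $u_0$ and the row $y_b\ge\Omega+y_0$.

For every solution $u$ with $u_b\ne0$, the vector $v(u)-v(u_b)+\Omega$, completed by $y_0=0$, is feasible and non-negative. One of these vectors is finite. So the basic problem has an output of type (b), with $y_b^*=\Omega$ and
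$$y^*_a-y^*_b\le v(u_a)-v(u_b)$$
for all these solutions.

Substitute for $\Omega$ any sufficiently large element of $\Gamma$. By the proof of Lemma 1.2, the original coordinates of $y^*$ become the valuation vector of a solution. So $y^*_a-y^*_b$ is the minimum if it lies in $\Gamma$. Otherwise it contains $\Omega$ with a negative coefficient, and the objective is unbounded. □

**Corollary 3.2.** *Let the residue field be infinite, and let subspaces $L_1,\dots,L_k\subset K^n$ be given by linear bases. Whether the tropical linear spaces $v(L_1),\dots,v(L_k)$ have a common point other than $(\infty,\dots,\infty)$ can be decided with a number of operations polynomial in $k,n$.*

Proof. Take unknown vectors $u^s\in L_s$ with $v(u^1)=\dots=v(u^k)$, and try each of the $n$ conditions $u^1_j\ne0$. □

The next proposition shows that, for a fixed field, the hypotheses (A) and (B) are sharp. Similar reductions for $\mathbb Q_p$ appear in Guépin *et al.* (2019) and Bodirsky & Fehm (2025).

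**Proposition 3.3.** *Let $K$ have a finite residue field. Then solvability of (0.1) is NP-hard, even for functions with coefficients $0,\pm1$ and for $c_{i,j}\in\{0,\infty\}$. If also $\Gamma$ has a least positive element $\varepsilon$, it is NP-hard for systems of strict rows with $c_{i,j}\in\{-\varepsilon,\infty\}$.*

Proof. Let the residue field have $q$ elements. For each vertex $a$ of a graph take two unknowns with $v(x_a)\ge v(1)$ and $v(x'_a)\ge v(1)$. For each edge $ab$ require
$$v(1)\ge\min\{v(x_a-x_b),\ v(x'_a-x'_b)\}.$$
This says that the pairs of residues form a proper colouring with $q^2\ge4$ colours. For the second claim, subtract $\varepsilon$ from the right sides and make the rows strict. □

## 4. Solvability of homogeneous systems via ranks

In this section the residue field is infinite and $\Gamma$ is divisible. This holds, for instance, when $K$ is algebraically closed. Let $f_i$ and $g_{i,s}$, for $1\le i\le m$ and finitely many $s$, be linear forms on $K^n$. Put
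$$\Lambda_i:=f_i+\sum_sO\,g_{i,s}.$$
One may regard $\Lambda_i$ as a matrix row known only approximately.

**Theorem 4.1.** *For an infinite residue field and a divisible $\Gamma$, the following statements are equivalent:*

*i) the system $v(f_i(x))\ge\min_sv(g_{i,s}(x))$, $1\le i\le m$, has only the zero solution;*

*ii) every $(m\times n)$-matrix whose $i$-th row lies in $\Lambda_i$ for all $i$ has rank $n$;*

*iii) there is a single set of $n$ rows on which all these matrices are non-singular;*

*iv) there is $y\in\Gamma^m$ such that for all $x\ne0$*
$$\min_i\{v(f_i(x))-y_i\}<\min_{i,s}\{v(g_{i,s}(x))-y_i\}.$$

Statement iv) is an analogue of the Farkas lemma: one tropical linear combination of the inequalities fails at every non-zero point. We use a known alternative (cf. Akian *et al.* 2012) and include its short proof.

**Lemma 4.2.** *Let each coordinate of a map $\Phi$ be a finite maximum of finite minima of expressions $c+y_j$ with $c\in\Gamma\cup\{\infty\}$. Then either $y<\Phi(y)$ in all coordinates for some $y\in\Gamma^m$, or $y\ge\Phi(y)$ for some $y\in(\Gamma\cup\{\infty\})^m$ with a finite coordinate.*

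Proof. For a fixed shape of $\Phi$ this is a first-order statement. The theory of non-trivial divisible ordered abelian groups is complete, so we may take $\Gamma=\mathbb R$.

For $0<\beta<1$, the contraction $y\mapsto\beta\min\{\Phi(y),y+1\}$ has a fixed point $y$. It satisfies
$$\min\{\Phi(y)-y,\,1\}=(\beta^{-1}-1)\,y.$$
If $y>0$ in all coordinates for some $\beta$, the first alternative holds. Otherwise $z:=y-\min_jy_j\ge y$, and so $\min\{\Phi(z)-z,1\}\le(\beta^{-1}-1)z$. A limit point of these vectors $z$ in $[0,\infty]^m$ as $\beta\to1$ has a zero coordinate and satisfies $\Phi(z)\le z$. □

Proof (of Theorem 4.1). The set $\Lambda_i$ contains a form vanishing at $x$ iff the $i$-th inequality holds at $x$. So i) and ii) are equivalent. Clearly iii) implies ii), and iv) implies i).

Assume i). Then $(f_1,\dots,f_m)$ maps $K^n$ injectively onto a subspace $L\subset K^m$. For each basis $B$ of $L$, with tableau $\alpha^B$, write $g_{i,s}=\sum_{b\in B}\gamma^B_{i,s,b}f_b$. Put
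$$\Phi(y)_i:=\max_B\ \min_{s,b}\{v(\gamma^B_{i,s,b})+y_b\}.$$
Below we use Lemma 1.3 with $\varphi$ the identity.

Suppose that $y\ge\Phi(y)$ and that $y$ has a finite coordinate. Replace its infinite coordinates by a sufficiently large element of $\Gamma$ and apply Lemma 1.3. The resulting basis satisfies $T_B(y)\ge y$ for the original $y$ as well, because $\alpha^B_{j,b}$ must vanish when $y_j=\infty$ and $y_b<\infty$.

As in Lemma 1.2, choose $x$ with $v(f_b(x))=y_b$ for $b\in B$, so generically that $v(g_{i,s}(x))=\min_b\{v(\gamma^B_{i,s,b})+y_b\}$ for all $i,s$. Then
$$v(f_i(x))\ge y_i\ge\Phi(y)_i\ge\min_sv(g_{i,s}(x)).$$
Since some $y_i$ is finite, $x\ne0$. This contradicts i).

By Lemma 4.2, there is therefore a finite $y<\Phi(y)$. Put $B:=B(y)$. For any basis $B'$ we have $\gamma^B_{i,s,b}=\sum_{b'}\gamma^{B'}_{i,s,b'}\alpha^B_{b',b}$. Together with $T_B(y)\ge y$, this shows that $B$ attains the maximum in every coordinate of $\Phi(y)$. Hence $v(\gamma^B_{i,s,b})+y_b>y_i$ for all $i,s,b$. For $x\neq0$ we obtain
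$$v(g_{i,s}(x))-y_i>\min_{b\in B}\{v(f_b(x))-y_b\}.$$
This proves iv), both for the whole system and for its $n$ rows in $B$. The latter gives iii). □

**Corollary 4.3.** *Under the same assumptions, let each entry of an $(m\times n)$-matrix range over a given ball $a_{i,j}+\tau_{i,j}O$. All these matrices have rank $n$ iff one fixed maximal minor vanishes on none of them. This can be tested with a number of operations polynomial in $m,n$.*

Proof. Take $f_i=\sum_ja_{i,j}x_j$ and $g_{i,s}=\tau_{i,s}x_s$ in Theorems 4.1 and 2.1. □

For intervals of real numbers, the corresponding test is NP-hard already for square matrices (Poljak & Rohn 1993).

**Remark 4.4.** *Theorem 4.1 fails for the residue field $\mathbb F_2$. The inequalities $v(x_1)\ge v(x_2)$, $v(x_2)\ge v(x_1)$ and $v(x_1)\ge v(x_1+x_2)$ then have only the zero solution, while any two of them have a non-zero one.*

## 5. Solving divisibility systems in algebraic integers

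Denote by $\overline{\mathbb Z}$ the ring of all algebraic integers. Let the $\ell_j$ have integer coefficients written in binary. Consider the conditions

$$(5.1)\qquad \ell_{h(i)}(x)\in\sum_{j\in J_i}\overline{\mathbb Z}\,\ell_j(x)\quad(1\le i\le m),\qquad \ell_j(x)\ne0\quad(j\in J_0).$$

They include linear equations, divisibility, coprimality and the condition of being a unit.

**Theorem 5.1.** *The existence of a solution $x\in\overline{\mathbb Z}^{\,n}$ of (5.1) can be decided in deterministic polynomial time.*

We use the local-global principle of Rumely (1986). *Let an affine variety over $\mathbb Q$ be geometrically irreducible. If for every prime $p$ it has a point with coordinates in the valuation ring of $\overline{\mathbb Q}_p$, then it has a point with coordinates in $\overline{\mathbb Z}$.*

Proof. Include $x_1,\dots,x_n$ among the $\ell_j$, and add the conditions $\ell_j(x)\in\overline{\mathbb Z}\,\ell_1$ for all $j$. For each $p$, a solution of (5.1) gives a solution over $\overline{\mathbb Q}_p$ of the non-strict system
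$$v(u_{h(i)})\ge\min_{j\in J_i}v(u_j),\qquad u\in L_0.$$
Condition (A) holds for this system.

We maintain a set $Z$ of coordinates vanishing on all solutions of (5.1). We close it under the two rules of Section 1, which do not depend on $p$. If $Z$ meets $J_0\cup\{1\}$, we reject. Otherwise we treat the reduced system for all primes as follows.

*Almost all primes.* Find an integer vector $u\in L$ of polynomial size with no zero coordinate outside $Z$. One can combine an integer linear basis of $L$ with the coefficients $1,s,s^2,\dots$ for a suitable $s\le N^2$. Put $Q:=\prod_{j\notin Z}|u_j|$. For $p\nmid Q$ all coordinates of $u$ outside $Z$ are units, so $u$ solves the reduced system.

*The remaining primes.* We avoid factoring $Q$ by dynamic evaluation (Della Dora *et al.* 1985). Run the iteration from the proof of Theorem 1.1, with $\varphi$ the identity. Whenever it needs the valuation of a non-zero rational number, write its numerator and denominator in the form $Q^ea$ with $Q\nmid a$. If $\gcd(a,Q)=1$, use $e$ as the valuation of this integer.

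If the gcd is always $1$, the run is a correct run for the valuation $v_p/v_p(Q)$, simultaneously for all $p\mid Q$. Otherwise we obtain a proper factorization $Q=Q_1Q_2$ and treat both factors afresh. There are at most $\log_2Q$ such splittings. Each run takes polynomial time, since the exponents $e$ are bounded by the bit sizes of the entries.

If some run returns an index $j$ of type (a), then $\ell_j$ vanishes on all solutions of (5.1). We add $j$ to $Z$ and start again, which happens at most $N$ times. If no run does so, we accept. By Lemma 1.2, for every $p$ the reduced system then has a solution over $\overline{\mathbb Q}_p$ with no zero coordinate.

*Correctness of acceptance.* Consider the tuples $(u,\lambda,w,z)$ with $u\in L$, $u_1=1$, $u_j\ne0$ for $j\notin Z$, and
$$u_{h(i)}=\sum_{j\in J_i\setminus Z}\lambda_{i,j}u_j\quad(h(i)\notin Z),\qquad u_jw_j=(2z-1)(3z-1)\quad(j\notin Z).$$
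The last equations follow the usual Diophantine definition of non-vanishing (cf. Denef & Lipshitz 1978).

The equations determine all the $w_j$, and one $\lambda_{i,j}$ in each row, as functions of the other coordinates. So the tuples form a variety isomorphic over $\mathbb Q$ to a non-empty open subset of an affine space. Its Zariski closure $V$ is geometrically irreducible.

For each $p$, scale the local solution so that $u_1=1$. Its coordinates are then integral, and the inequalities provide integral $\lambda_{i,j}$. Take $w=0$, and let $z$ be one of $1/2,1/3$ that is integral at $p$. By Rumely's theorem, $V$ has a point over $\overline{\mathbb Z}$.

The displayed equations hold on $V$. Neither $1/2$ nor $1/3$ is an algebraic integer, so at this point $u_j\neq0$ for all $j\notin Z$. The conditions with $h(i)\in Z$ hold trivially. Thus the point gives a solution of (5.1). □
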